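# Which Pairs to Compare When the Reward Can Overturn the Reference Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline comparison curation fixes the pairs to be labeled before any preference is observed. Han, Goyal and Ma (2026) choose them by optimizing a trace criterion at the reference model, which they justify when the optimal policy lies close to that model. We ask which design is best without this assumption, and solve the resulting minimax problem. The answer reverses the reference-based rule: a pair with reference log-probability gap $h$ should receive weight essentially $\cosh^2(\beta h/2)$, so the most lopsided pairs are labeled most often. For tabular policies and KL coefficient $\beta\le1/5$, we obtain the unique minimax design and its exact value. The same design is optimal within a factor of two for all $\beta\le1$. For $p$-dimensional log-linear policies with many prompts and continuously distributed features, inspecting the features improves the worst case by at most a factor $p/(p-1)$. When a bound on the reward range is known, we determine the tabular minimax value up to universal constants for every reference policy and every range. We also give a finite-sample DPO guarantee with no dependence on the reward range or on feature conditioning.

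## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to labeled pairs of completions (Rafailov et al., 2023). Han, Goyal and Ma (2026) treat the choice of these pairs as an experimental design problem. They bound the optimality gap by a trace that compares the Fisher information of the optimal policy with the information supplied by the design. Since the optimal policy is unknown, they substitute the reference policy, and prove that the substitution is harmless within a small radius.

The resulting plug-in design spends little on completions that the reference model considers unlikely. Yet one purpose of post-training is to discover that such a completion is better. With $\beta=0.1$, a reward difference of two changes the odds between two completions by a factor $e^{20}$. This paper asks which pairs should be compared when the reward may overturn the reference model.

The answer comes from the following observation. A pair matters most when the *optimal* policy is undecided between its two completions. If the reference log-odds are $h$, this happens when the reward difference is $-\beta h$. A label then carries $\cosh^2(\beta h/2)$ times less information than a label on a tied pair, so the pair needs that many times more labels. This reasoning ignores indirect comparisons and features shared between prompts. We show that, in the worst case, neither changes the answer much.

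**Contributions.** First, we give a closed-form design whose guarantee holds for every differentiable policy class. For tabular policies it is exactly minimax when $\beta\le1/5$, a range containing the customary value $0.1$ (Theorem 1). Second, we show that it is nearly minimax for typical log-linear classes, although it uses no features (Theorem 2). Third, we solve the tabular problem up to universal constants for every reward range, with a design that moves from favoring likely completions to favoring lopsided pairs as the range grows (Theorem 3). Finally, we prove a finite-sample bound for DPO under the closed-form design (Theorem 4).

### 1.1 Literature Review

The closest work concerns **policy-aware comparison design**. We take the problem and the trace criterion from Han et al. (2026). Du et al. (2026) keep the logistic curvature in the trace, allow for biased judges, and show that the trace is the local asymptotic minimax risk. Both evaluate the criterion at one parameter, either the reference model or a fit to earlier labels. Feng et al. (2025) instead adapt response generation to the current policy. In contrast, we seek one design, fixed before any labels, that is best against all admissible rewards. We know of no earlier solution to this problem.

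A second line uses **feature-based optimal design**, including D- and G-optimal designs for preference learning (Mukherjee et al., 2024; Scheid et al., 2024; Kim et al., 2026). These analyses assume bounded parameters. Chen et al. (2025) avoid exponential dependence on the reward range through online exploration. Our designs are offline, and Theorem 2 limits what features can offer when the reward is unrestricted.

For the **Bradley–Terry model**, Graßhoff and Schwabe (2008) study locally optimal and maximin efficient designs, and Röttger et al. (2022) describe D-optimal designs through graph Laplacians. The link between estimation error and effective resistance is known (Hendrickx et al., 2020), as is the problem of minimizing total resistance (Ghosh et al., 2008). We use this electrical viewpoint. The difference is that our unknown reward moves both the conductances and the weights in the objective.

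Empirically, Diwan et al. (2025) report that DPO improves on pairs with a large length-normalized **reference log-probability gap**. Our design favors a similar statistic for a worst-case reason. We do not claim that this explains their measurements.

## 2 Problem definition

**Policies and labels.** There are $m$ prompts with probabilities $\nu_x>0$. Prompt $x$ has a finite pool of at least two completions, on which the reference policy $\pi_0(\cdot\mid x)$ is positive. Policies are distributions on these pools. Let $\mathcal E_x$ be the set of pairs at prompt $x$, each with a fixed orientation $e=(x,y,y')$, and let $\mathcal E=\bigcup_x\mathcal E_x$.

A *model with $p$ parameters* is a continuously differentiable family of rewards $r_\theta$, $\theta\in\mathbb R^p$. It defines
$$
\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{r_\theta(x,y)/\beta},\qquad u_\theta(e)=r_\theta(x,y)-r_\theta(x,y'),\qquad g_e=\nabla_\theta u_\theta(e).
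$$
The model is *log-linear* if $r_\theta=\langle\theta,\phi\rangle$, and *tabular* if every reward is a free parameter. Labels are independent, and $y$ beats $y'$ with probability $\sigma(u_{\theta^\star}(e))$, where $\sigma$ is the logistic function. The KL-regularized objective $J$ has optimality gap
$$
J(\pi_{\theta^\star})-J(\pi)=\beta\sum_x\nu_x\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\theta^\star}(\cdot\mid x)\big).
$$

**The trace criterion.** A design is a distribution $D$ on $\mathcal E$. The Fisher matrices of the policy and of one label are given by
$$
\beta^2I(\theta)=\sum_e\nu_x\pi_\theta(y\mid x)\pi_\theta(y'\mid x)\,g_eg_e^\top,\qquad
\mathcal I_D(\theta)=\sum_eD_e\,\sigma'(u_\theta(e))\,g_eg_e^\top .
$$
We study
$$
T(\theta,D)=\beta^2\operatorname{tr}\big(I(\theta)\,\mathcal I_D(\theta)^\dagger\big),
$$
with $T=\infty$ unless $\ker\mathcal I_D(\theta)\subseteq\ker I(\theta)$. Han et al. absorb the factor $\sigma'$ into their constants. We retain it because we allow large rewards.

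The criterion has a standard meaning. In an identifiable log-linear model with $T<\infty$, asymptotic normality shows that $2\beta n$ times the gap of DPO converges to a Gaussian quadratic form with mean $T$. No estimator improves on this constant in the local asymptotic minimax sense (van der Vaart, 1998, Theorem 8.11; Du et al., 2026).

**Minimax design problem.** We minimize $\sup_\theta T(\theta,D)$ over $D$.

### 2.1 Regularity assumptions

We assume that the true reward belongs to the model and that $0<\beta\le1$. We impose no separation or coverage condition, and rewards are unrestricted except in Theorem 3. The restriction on $\beta$ is necessary: for $\beta>1$, every tabular design has an infinite worst case (Remark 1).

## 3 Main results

For a pair $e=(x,y,y')$, define
$$
h_e=\log\frac{\pi_0(y\mid x)}{\pi_0(y'\mid x)},\qquad
w(h)=\sup_{u\in\mathbb R}\frac{\sigma'(h+u/\beta)}{\sigma'(u)},\qquad a_e=\nu_x\,w(h_e).
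$$
Lemma 1 shows that $w(0)=1$ and
$$
1\le\frac{w(h)}{\cosh^2(\beta h/2)}\le(1+\beta)^{1+\beta}(1-\beta)^{1-\beta}.\tag{1}
$$
The right side is below $1.011$ at $\beta=0.1$. Set
$$
A_x=\sum_{e\in\mathcal E_x}a_e,\qquad W=\sum_xA_x,\qquad D^\circ_e=\frac{a_e}{W}.
$$

When a few prompts account for much of $W$, their shares need a correction. For an integer $k\ge1$, let $s_x=\min\{1,\lambda A_x\}$, with $\lambda$ chosen so that $\sum_xs_x=\min\{k,m\}$. Define
$$
\Psi_k=\Big(\sum_x\sqrt{s_xA_x}\Big)^2,\qquad D^{(k)}_e=\frac{a_e}{A_x}\sqrt{\frac{s_xA_x}{\Psi_k}}\quad(e\in\mathcal E_x).
$$
If $k\max_xA_x\le W$, then $D^{(k)}=D^\circ$ and $\Psi_k=kW$. If $k\ge m$, prompts are sampled in proportion to $\sqrt{A_x}$. Within a prompt, pairs are always sampled in proportion to $w(h_e)$.

**Theorem 1 (Minimax design).** Let $\gamma=1$ for $\beta\le1/5$, and $\gamma=2$ for $1/5<\beta\le1$.

**(i) Upper bound.** For every model with $p$ parameters and every $\theta$,
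$$
T(\theta,D^\circ)\le pW,\qquad T(\theta,D^{(p)})\le\gamma\,\Psi_p .
$$

**(ii) Lower bound.** In the tabular model, every design satisfies $\sup_\theta T(\theta,D)\ge\Psi_m$, strictly unless $D=D^{(m)}$. For each $p$, there is a smooth model with $p$ parameters for which the same holds with $\Psi_p$ and $D^{(p)}$.

Consequently, for $\beta\le1/5$, the design $D^{(m)}$ is the unique tabular minimax design, and
$$
\min_D\sup_\theta T(\theta,D)=\Bigg(\sum_x\sqrt{\nu_x\sum_{e\in\mathcal E_x}w(h_e)}\Bigg)^2 .
$$

The proof, in Appendix A, has three steps.

**Step 1: Comparison on one pair.** The weight $w(h_e)$ makes the label information on $e$ dominate the policy curvature on $e$, whatever the reward.

**Step 2: Upper bound within a prompt.** Adding these comparisons over directions would lose a factor equal to the pool size minus one. A resistance inequality removes this loss. For $\beta\le1/5$, it shows that no optimal policy is harder to learn than the hardest one concentrated on two completions.

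**Step 3: Lower bound for any design.** An adversary selects the least-sampled pairs and makes all other comparisons nearly deterministic.

Step 3 might seem to require many parameters. With few parameters and many prompts, one would expect a design tailored to the features to do much better. It does not.

**Theorem 2 (Features barely improve the worst case).** Fix $p\ge2$ and a pool size $2\le d\le p+1$. Consider a sequence of prompts with $\sup_e|h_e|<\infty$, whose feature arrays are i.i.d. from any density on $\mathbb R^{p\times d}$. Take the log-linear model on the first $m$ prompts, with $\nu_x=1/m$. Almost surely,
$$
\liminf_{m\to\infty}\ \frac1W\inf_D\sup_\theta T(\theta,D)\ \ge\ p-1,
$$
where $D$ may depend on all the features. If $d=2$, then also $\inf_D\sup_\theta T\ge\Psi_{p-1}$ for every $m$.

Since $D^\circ$ achieves $pW$, it is asymptotically minimax within a factor $p/(p-1)$ for every $\beta\le1$. The proof is in Appendix B.

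### 3.1 Sampling policy design for a known reward range

Suppose now that the rewards at each prompt lie in an interval of length $R\ge0$. Fix a prompt, list its reference probabilities as $\rho_1\ge\dots\ge\rho_d$, and put
$$
\kappa=e^R,\qquad b_j=e^{R/\beta}\rho_j .
$$
Given $1\le\ell\le k\le d$, split the pool into a head $\mathsf H=\{1,\dots,\ell\}$, a middle $\mathsf M=\{\ell+1,\dots,k\}$ and a tail $\mathsf T=\{k+1,\dots,d\}$. Let $\mu$ be the distribution on $\mathsf H$ with $\mu_i\propto\rho_i^\beta$. Give each pair $i<j$ the following weight.

| Pair | Weight $v_{ij}$ |
|---|---|
| head, head | $(\rho_i/\rho_j)^\beta$ |
| head, middle | $\kappa\mu_i$ |
| head, tail | $\kappa\mu_ib_j$ |
| tail, tail | $\sqrt{b_ib_j}$ |
| any other | $0$ |

The total weight is at most
$$
F(\ell,k)=\sum_{i<j\le\ell}\Big(\frac{\rho_i}{\rho_j}\Big)^\beta+\kappa(k-\ell)+\kappa\sum_{j>k}b_j+\Big(\sum_{j>k}\sqrt{b_j}\Big)^2 .
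$$
Let $F_x$ be the minimum of $F(\ell,k)$ at prompt $x$. The design $D^R$ draws $x$ in proportion to $\sqrt{\nu_xF_x}$, and then draws a pair in proportion to the weights of a minimizing split.

**Theorem 3 (Every reward range).** Let $\Phi_R=(\sum_x\sqrt{\nu_xF_x})^2$. In the tabular model, with suprema over rewards of range at most $R$,
$$
\frac{\Phi_R}{90}\ \le\ \inf_D\sup_\theta T(\theta,D)\ \le\ \sup_\theta T(\theta,D^R)\ \le\ 76\,\Phi_R .
$$
The last inequality holds in every model.

The constants do not depend on $\pi_0$, $\beta$, $R$ or the pool sizes. The proof is in Appendix C.

### 3.2 A finite-sample guarantee for DPO

**Theorem 4.** Consider a log-linear model with $p$ parameters and any compact convex $\Theta\ni\theta^\star$. Label each pair $\lceil nD^\circ_e\rceil$ times, using $N\le n+|\mathcal E|$ labels in total, and suppose $N\ge p$. Let $\hat\theta$ minimize the DPO loss over $\Theta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
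$$
J(\pi_{\theta^\star})-J(\pi_{\hat\theta})\le\frac{W}{\beta n}\Big(p\log\frac{\mathrm eN}{p}+\log\frac1\delta\Big).
$$

The corresponding bound of Han et al. involves the inverse of the smallest logistic slope and the inverse of a Fisher eigenvalue. Neither appears here. The proof, in Appendix D, bounds the gap by the likelihood ratio for every realization of the labels, and then applies a tail bound of Chardon et al. (2026).

## 4 Worked examples

**The plug-in design.** Take two equally likely prompts with two completions each, a tabular model, and reference gaps $0$ and $h=R/\beta$. The plug-in design minimizes $\sigma'(0)/D_1+\sigma'(h)/D_2$, so $D_2=1/(1+\cosh(h/2))$. If the second reward difference is $-R$, then
$$
T\ge\tfrac12\cosh^2(R/2)\,\big(1+\cosh(h/2)\big).
$$
Under $D^\circ$, every reward gives $T\le1+w(h)\le8\cosh^2(R/2)$. The worst case of the plug-in design is therefore at least $e^{R/(2\beta)}/32$ times larger. At $\beta=0.1$ and $R=2$, this factor exceeds $680$.

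**When the reversal occurs.** At $R=0$, the lower-bound proof of Theorem 3 selects $\ell=k=1$, whose weights favor likely completions. Once
$$
R\ge\log d+\beta\log(\rho_1/\rho_d),
$$
it selects $\ell=k=d$, so the lopsided weights are already optimal up to a universal constant. For eight completions spread over $20$ nats and $\beta=0.1$, a range of $4.1$ suffices.

## 5 Discussion and Limitations

Minimax designs are conservative, and a local design can be better when a reliable reward estimate exists. In particular, the rewards used in Theorem 2 may be very large, so that theorem does not rule out gains from features at a moderate known range. Theorems 1–3 concern the leading constant in the gap, and Theorem 4 requires a label on every pair. We assume realizability, restrict policies to the pools, and report no language-model experiments. The largest $\beta$ for which Theorem 1 holds with $\gamma=1$ lies between $1/5$ and $1/2$ (Remark 1); we have not determined it.

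## A Proof of Theorem 1

### A.1 Preliminaries on electrical networks

Consider a connected graph with conductances $c_{ij}$ and Laplacian $L$. For a vector $f$ with zero sum, write $\|f\|^2=f^\top L^\dagger f$. Let $\delta_i$ be the point mass at $i$. For a distribution $\pi$ on the vertices, set
$$
C_\pi=\operatorname{diag}(\pi)-\pi\pi^\top,\qquad \tau(\pi,c)=\operatorname{tr}(C_\pi L^\dagger)=\sum_{i<j}\pi_i\pi_j\|\delta_i-\delta_j\|^2 .
$$
We use five facts. The first three are consequences of Rayleigh monotonicity and Thomson's principle (Lyons and Peres, 2016, Chapter 2).

- **(N1)** Raising conductances or enlarging the network does not increase $\|f\|$.
- **(N2)** For a distribution $\alpha$, we have $\|\delta_o-\alpha\|^2\le\sum_{j\ne o}\alpha_j^2/c_{oj}$. For distributions with disjoint supports, $\|\alpha-\alpha'\|^2\le\sum_{i,j}(\alpha_i\alpha'_j)^2/c_{ij}$.
- **(N3)** For $i\ne j$, we have $\|\delta_i-\delta_j\|^2\ge1/\sum_lc_{jl}$.
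- **(N4)** If $c_{ij}=\xi_i\xi_j$ and $X=\sum_i\xi_i$, then $\|\delta_i-\delta_j\|^2=(\xi_i^{-1}+\xi_j^{-1})/X$. Indeed, $L(\delta_i/\xi_i-\delta_j/\xi_j)=X(\delta_i-\delta_j)$.
- **(N5)** For every distribution $\alpha$, we have $\sum_i\pi_i\|\delta_i-\alpha\|^2=\tau(\pi,c)+\|\pi-\alpha\|^2$.

Now fix $\theta$ and a design that connects every pool. Let $L$ be the Laplacian with conductances $D_e\sigma'(u_\theta(e))$, let $C=\bigoplus_x\nu_xC_{\pi_\theta(\cdot\mid x)}$, and let $G$ be the Jacobian of $r_\theta$. Then $\beta^2I=G^\top CG$, $\mathcal I_D=G^\top LG$, and $\ker L=\ker C$. Hence
$$
T(\theta,D)=\operatorname{tr}(M\Pi),\qquad M=L^{\dagger/2}CL^{\dagger/2},\tag{2}
$$
where $\Pi$ is the orthogonal projector onto the range of $L^{1/2}G$. It has rank at most $p$. The matrix $M$ is block diagonal, and its block at $x$ has trace $\nu_x\tau(\pi_\theta(\cdot\mid x),D\sigma')$. In particular $T\le\operatorname{tr}M$, with equality in the tabular model.

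### A.2 Step 1: comparison on one pair

**Lemma 1.** We have $w(0)=1$, and (1) holds. Moreover, with $z=h+u/\beta$,
$$
w(h)\sigma'(u)\ge\max\big\{\sigma'(z),\ \tfrac14e^{-\beta|z|}\big\}.
$$

*Proof.* Write $w(h)=\sup_z\sigma'(z)/\sigma'(\beta z-\beta h)$. Taking $z=0$ gives $w(h)\ge1/(4\sigma'(\beta h))=\cosh^2(\beta h/2)$. Since $\sigma'(z)\le\sigma'(\beta z)$, we get $w(0)=1$. The function $\log\sigma'$ is even and $1$-Lipschitz, so
$$
e^{-\beta|z|}\sigma'(\beta h)\le\sigma'(\beta z-\beta h)=\sigma'(u).
$$
This proves $w(h)\sigma'(u)\ge e^{-\beta|z|}/4$. It also gives
$$
\frac{w(h)}{\cosh^2(\beta h/2)}\le\sup_z4\sigma'(z)e^{\beta|z|}=\sup_{0<t<1}4t^{1+\beta}(1-t)^{1-\beta}=(1+\beta)^{1+\beta}(1-\beta)^{1-\beta}.
$$
The bound $w(h)\sigma'(u)\ge\sigma'(z)$ is the definition of $w$. ∎

For a pair $\{i,j\}$ under $\pi=\pi_\theta(\cdot\mid x)$, we have $z=\log(\pi_i/\pi_j)$ and $\sigma'(z)=\pi_i\pi_j/(\pi_i+\pi_j)^2\ge\pi_i\pi_j$. Summing over pairs gives
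$$
\beta^2I(\theta)\preceq W\,\mathcal I_{D^\circ}(\theta)\qquad\text{for all }\theta.\tag{3}
$$
Thus $T(\theta,D^\circ)\le pW$.

### A.3 Step 2: upper bound within a prompt

**Lemma 2 (Resistance inequality).** Let $\pi_1\ge\dots\ge\pi_d>0$ be a distribution, and suppose $c_{ij}\ge\pi_i\pi_j/(\pi_i+\pi_j)^2$ for all $i<j$.

(a) We have $\tau(\pi,c)\le2$.

(b) If also $4c_{ij}\ge(\pi_j/\pi_i)^{1/5}$ for all $i<j$, then $\tau(\pi,c)\le1$.

*Proof.* (a) Let $U_k=\sum_{j\ge k}\pi_j$, and let $\alpha_k$ be $\pi$ conditioned on $\{k+1,\dots,d\}$. Repeated use of (N5) gives
$$
\tau=\sum_{k<d}\frac{\pi_kU_{k+1}}{U_k}\|\delta_k-\alpha_k\|^2 .
$$
By (N2),
$$
\|\delta_k-\alpha_k\|^2\le\sum_{j>k}\frac{\pi_j(\pi_k+\pi_j)^2}{\pi_kU_{k+1}^2}\le\frac{(\pi_k+\pi_{k+1})^2}{\pi_kU_{k+1}}.
$$
The $k$th term of $\tau$ is therefore at most $\pi_k+\pi_{k+1}$, and these sum to at most $2$.

(b) Put $t_j=\pi_j/\pi_1$. Let $\xi_1=\xi_2=1$ and $\xi_j=t_j^{1/5}$ for $j\ge3$. Define
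$$
B=\sum_{j\ge3}\xi_j,\qquad X=2+B,\qquad U=\sum_{j\ge3}\pi_j,\qquad \eta=\frac{4\pi_1\pi_2}{(1-U)^2}\le1.
$$
By (N1), we may lower the conductances to $c_{12}=\eta/4$ and $c_{ij}=\xi_i\xi_j/4$ for all other pairs.

If $c_{12}$ were $1/4$, then (N4) would give $\tau=(4/X)\sum_i\pi_i(1-\pi_i)/\xi_i$. In that network, $f=(\delta_1-\delta_2)/\sqrt2$ is an eigenvector of $L$ with eigenvalue $X/4$. Lowering $c_{12}$ to $\eta/4$ changes only this eigenvalue, to $(B+2\eta)/4$. Direct calculation gives
$$
f^\top C_\pi f=\tfrac12(1-U)\big[1-(1-\eta)(1-U)\big]=\pi_1(1-\pi_1)+\pi_2(1-\pi_2)-\tfrac12U(1-U).
$$
Consequently,
$$
X\tau=2(1-U)\,\frac{X\,[1-(1-\eta)(1-U)]}{B+2\eta}+2U(1-U)+\sum_{j\ge3}\frac{4\pi_j(1-\pi_j)}{\xi_j}.\tag{4}
$$

For the first term, note that
$$
\frac U{1-U}=\sum_{j\ge3}\frac{t_j}{1+t_2}\le\sum_{j\ge3}\frac{t_j}{1+t_j}\le\sum_{j\ge3}\frac{\sqrt{t_j}}2\le\frac B2 .
$$
Thus $X(1-U)\ge2$. Since $B+2\eta=X-2(1-\eta)$, the first fraction in (4) is at most $1$.

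For the last term, $\pi_j\le t_j/(1+2t_j)\le1/3$ when $j\ge3$. Therefore
$$
4\pi_j(1-\pi_j)\le\frac{4t_j(1+t_j)}{(1+2t_j)^2}\le t_j^{2/5}=\xi_j^2 .
$$
To check the second inequality, weighted AM–GM gives
$$
t^{3/5}\le\tfrac25(5/6)^3+\tfrac35(6/5)^2t\le0.232+0.864\,t .
$$
Hence $(1+2t)^2-4t^{3/5}(1+t)\ge0.072-0.384\,t+0.544\,t^2$. This quadratic is positive, since its discriminant is $0.147456-0.156672<0$.

Substituting into (4) yields $X\tau\le2(1-U^2)+B\le X$. ∎

*Proof of Theorem 1(i).* Under $D^{(p)}$, prompt $x$ has probability $q_x=\sqrt{s_xA_x/\Psi_p}$, and its conductances are $(q_x\nu_x/A_x)\,w(h_e)\sigma'(u_\theta(e))$. By Lemmas 1 and 2, block $x$ of $M$ has trace at most $\gamma A_x/q_x$.

By (2), $T$ is at most the sum of the $p$ largest eigenvalues of $M$. These lie in at most $\min\{p,m\}$ blocks. So $T/\gamma$ is at most the sum of the $\min\{p,m\}$ largest values of
$$
A_x/q_x=\sqrt{\Psi_p\max\{A_x,1/\lambda\}} .
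$$
This expression takes its minimum value wherever $s_x<1$. The sum of its largest values therefore equals $\sum_xs_xA_x/q_x=\Psi_p$. ∎

### A.4 Step 3: lower bound for any design

Let $S$ be a set of pairs from distinct prompts. A model *isolates* $S$ if, for every rational vector $(u_e)_{e\in S}$, there is a sequence $\theta_t$ such that:

1. the vectors $g_e$ do not depend on $t$, and those with $e\in S$ are linearly independent;
2. $u_{\theta_t}(e)=u_e$ on $S$, and $|u_{\theta_t}(e)|\to\infty$ off $S$;
3. $\pi_{\theta_t}(\{y,y'\}\mid x)\to1$ for every $(x,y,y')\in S$.

**Lemma 3.** If $S$ is isolated, then $\sup_\theta T(\theta,D)\ge\sum_{e\in S}a_e/D_e$ for every $D$.

*Proof.* We may assume that $T(\theta_t,D)$ is finite for all $t$. For $e\in S$, choose $\zeta_e$ with $\zeta_e^\top g_{e'}=\mathbf 1\{e=e'\}$ for all $e'\in S$. By Cauchy–Schwarz, $g_e^\top\mathcal I_D^\dagger g_e\ge1/(\zeta_e^\top\mathcal I_D\zeta_e)$. Along $\theta_t$,
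$$
\zeta_e^\top\mathcal I_D\zeta_e\to D_e\sigma'(u_e),\qquad \pi_{\theta_t}(y\mid x)\pi_{\theta_t}(y'\mid x)\to\sigma'(h_e+u_e/\beta).
$$
Keep only the terms of $I(\theta_t)$ indexed by $S$, pass to the limit, and take the supremum over each $u_e$. ∎

**Lemma 4.** If every set of $\min\{k,m\}$ pairs from distinct prompts is isolated, then $\sup_\theta T(\theta,D)\ge\Psi_k$, strictly unless $D=D^{(k)}$.

*Proof.* Let $q_x=D(\mathcal E_x)$. By Lemma 3, the supremum is at least the sum of the $\min\{k,m\}$ largest numbers $\max_{e\in\mathcal E_x}a_e/D_e$. That sum is at least
$$
\sum_xs_x\max_{e\in\mathcal E_x}\frac{a_e}{D_e}\ \ge\ \sum_x\frac{s_xA_x}{q_x}\ \ge\ \Psi_k .
$$
All $s_x$ are positive. Equality in the first step forces $D_e\propto a_e$ within each prompt. Equality in the second, which is Cauchy–Schwarz, forces $q_x\propto\sqrt{s_xA_x}$. ∎

*Proof of Theorem 1(ii).* The tabular model isolates every $S$. Give the two completions of $e\in S$ rewards $u_e$ and $0$, and give all remaining completions rewards $-t,-2t,-3t,\dots$.

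For the second claim, there are countably many such rewards with $|S|\le p$, rational $u$ and integer $t$. Assign them to a locally finite family of disjoint balls in $\mathbb R^p$. Near each center, let $r_\theta$ be affine, taking the assigned value at the center, with one coordinate moving the reward of the first completion of each pair in $S$. Join these pieces with smooth cutoff functions. This model isolates every $S$ with $|S|\le p$. Lemma 4 applies in both cases. ∎

**Remark 1 (The role of $\beta$).** For $\beta>1$ we have $w\equiv\infty$, so Lemma 3 makes every tabular worst case infinite. For $1/2<\beta\le1$, take one prompt with three completions, a uniform reference, and $\pi_\theta\propto(1,1,\varepsilon)$. The conductances $w\sigma'$ are $c_{12}=1/4$ and $c_{13}=c_{23}\sim\varepsilon^\beta$. The resistance between $1$ and $2$ is $1/(c_{12}+c_{13}/2)$. With (N3), this gives
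$$
\tau\ge1-O(\varepsilon^\beta)+(\tfrac14-o(1))\,\varepsilon^{1-\beta}>1
$$
for small $\varepsilon$. Thus $\gamma=1$ fails in this range.

## B Proof of Theorem 2

Two properties hold almost surely. First, the empirical law of the feature arrays converges weakly to their common law $\mathsf P$. Second, if $S$ consists of at most $p-1$ pairs from distinct prompts and $e\notin S$, then the vectors $g_{e'}$, $e'\in S\cup\{e\}$, are linearly independent. Indeed, these pairs form a forest, so some maximal minor is a nonzero polynomial in the features. We work on this event.

**(i) A condition for isolation.** Let $|S|\le p-1$. Suppose some $\eta$ orthogonal to $\{g_e:e\in S\}$ satisfies
$$
\langle\eta,\phi(x,y)-\phi(x,y'')\rangle>0\quad\text{for all }(x,y,y')\in S,\ y''\notin\{y,y'\}.\tag{5}
$$
By the second property, a small perturbation within the orthogonal complement also ensures $\langle\eta,g_e\rangle\ne0$ for all $e\notin S$. Choose $\theta$ with $\langle\theta,g_e\rangle=u_e$ on $S$. The sequence $\theta+t\eta$ shows that $S$ is isolated. For $d=2$, condition (5) is empty, and Lemma 4 gives the bound $\Psi_{p-1}$.

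**(ii) Many pairs are lightly sampled.** Suppose the main claim fails. Then, for some $\varepsilon>0$ and infinitely many $m$, there are designs with $\sup_\theta T<(p-1)W/(1+\varepsilon)$. Call $e$ *light* if $D_e\le(1+\varepsilon)D^\circ_e$. Light pairs have $D^\circ$-mass at least $\varepsilon/(1+\varepsilon)$. By (1), the weights $w(h_e)$ are bounded above and below, so a fixed positive fraction of all pairs is light.

After passing to a subsequence and relabeling, the pair $\{1,2\}$ is light in at least $cm$ prompts, for some $c>0$. Put mass $1/m$ on the array of each such prompt. These measures are dominated by the empirical laws, so they are tight. A subsequence converges weakly to a nonzero measure $\mathsf Q\le\mathsf P$. The support of $\mathsf Q$ has positive Lebesgue measure.

**(iii) Some $p-1$ light pairs are isolated.** Describe an array by the coordinates $\phi_1$, $g=\phi_1-\phi_2$ and $\psi_j=\phi_1-\phi_j$ for $j\ge3$. Since $d-1\le p$, the vectors $g,\psi_3,\dots,\psi_d$ are independent almost everywhere. By Fubini's theorem, we can fix $\phi_1$ and the $\psi_j$ so that the corresponding slice $E\subset\mathbb R^p$ of the support has a Lebesgue density point $g_0\in E$ with $g_0,\psi_3,\dots,\psi_d$ independent.

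Choose $\eta_0\ne0$ with $\langle\eta_0,g_0\rangle=0$ and all $\langle\eta_0,\psi_j\rangle=1$. Extend $g_0$ to a basis $g_0,f_1,\dots,f_{p-2}$ of $\eta_0^\perp$. Because $g_0$ is a density point, $E$ contains points $g_i=g_0+tf_i+o(t)$ as $t\downarrow0$. For small $t$, the vectors $g_0,\dots,g_{p-2}$ are independent and their span has a normal close to $\eta_0$.

We have found $p-1$ distinct arrays in the support of $\mathsf Q$ whose vectors $g$ are independent and whose common normal satisfies (5). This is an open condition, so it persists on disjoint neighborhoods of these arrays. By the portmanteau theorem, for large $m$ each neighborhood contains the array of a prompt whose pair $\{1,2\}$ is light. By (i), these $p-1$ pairs are isolated. Lemma 3 gives $\sup_\theta T\ge(p-1)W/(1+\varepsilon)$, a contradiction. ∎

## C Proof of Theorem 3

In the tabular model, $T=\sum_x\nu_xT_x/q_x$, where $q_x=D(\mathcal E_x)$ and $T_x$ is the criterion of the conditional design at $x$. Rewards vary separately across prompts. If $V_x$ is the one-prompt minimax value, the overall value is thus $(\sum_x\sqrt{\nu_xV_x})^2$. By (2), tabular upper bounds apply to every model.

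It therefore suffices to treat one prompt with $r\in[0,R]^d$. Write
$$
z_i=\rho_ie^{r_i/\beta},\qquad Z=\sum_iz_i\ge1,\qquad\pi_i=z_i/Z .
$$
We use $e^{-|u|}/4\le\sigma'(u)\le e^{-|u|}$, and write $\pi^A$ for $\pi$ conditioned on a set $A$.

### C.1 Upper bound

Fix any split and let $c_{ij}=v_{ij}e^{-|r_i-r_j|}$. We show $\tau(\pi,c)\le19$, which gives $T\le76F(\ell,k)$. Let $o$ maximize $z_i$ over $\mathsf H$. By (N5), $\tau\le\sum_i\pi_i\|\delta_i-\delta_o\|^2$.

**(i) The head.** For $i,j\in\mathsf H$ with $z_j\le z_i$, we have $|r_i-r_j|\le\beta\log(z_i/z_j)+\log v_{ij}$. Hence
$$
c_{ij}\ge(z_j/z_i)^\beta\ge z_j/z_i.\tag{6}
$$
Lemma 2(a) and (N1) give $\tau(\pi^{\mathsf H},c)\le2$, and (N2) gives $\|\pi^{\mathsf H}-\delta_o\|^2\le1$. By (N5), the head contributes at most $3$.

**(ii) The other completions are close to $\mu$.** For $j\in\mathsf M$ and $i\in\mathsf H$, we have $c_{ij}\ge\mu_i$. So $\|\delta_j-\mu\|^2\le1$.

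Divide the tail into levels $A_t=\{j\in\mathsf T:t\le R-r_j<t+1\}$ for $t=0,1,\dots$. Fix a nonempty level $A$, and let $\alpha_j=b_j/b(A)$ on $A$, where $b(A)=\sum_{j\in A}b_j$. Between the head and $A$ we have $c_{ij}\ge\mu_ib_j$, so (N2) gives $\|\alpha-\mu\|^2\le1/b(A)$. Within $A$ we have $c_{ij}\ge\sqrt{b_ib_j}/\mathrm e$, so (N1) and (N4) give
$$
b(A)\,\tau(\alpha,c)\le\frac{\mathrm e\sum_{i\ne j\in A}\sqrt{b_i}\,b_j}{b(A)\sum_{i\in A}\sqrt{b_i}}\le\mathrm e .
$$
By (N5), $\sum_{j\in A}b_j\|\delta_j-\mu\|^2\le1+\mathrm e$. On $A_t$ we have $\pi_j\le z_j\le b_je^{-t}$, because $\beta\le1$. Summing over levels and adding the middle,
$$
\sum_{j\notin\mathsf H}\pi_j\|\delta_j-\mu\|^2\le1+\frac{1+\mathrm e}{1-1/\mathrm e}<7.\tag{7}
$$

**(iii) Connecting the two parts.** Let $\chi=\mu_oe^{r_o}=z_o^\beta/\sum_{i\in\mathsf H}\rho_i^\beta$.

Suppose $\chi\le1$. Then (6) and $z_i\ge\rho_i$ give $c_{oi}\ge\mu_i/\chi\ge\mu_i$ for $i\in\mathsf H\setminus\{o\}$. Hence $\|\delta_o-\mu\|^2\le1$. By (7), the completions outside the head contribute at most $2\cdot7+2=16$.

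Suppose $\chi>1$. For $j\in\mathsf M$, use $R-|r_o-r_j|\ge\min\{r_o,r_j\}$ and $\rho_o\ge\rho_j$ to obtain
$$
c_{oj}\ge\mu_oe^{\min\{r_o,r_j\}}\ge\chi\min\{1,z_j/z_o\}^\beta\ge\pi_j .
$$
For $j\in\mathsf T$, use $|r_o-r_j|\le2R-r_o-r_j$ to obtain
$$
c_{oj}\ge\chi\,b_je^{r_j-R}\ge z_j\ge\pi_j .
$$
If $O=\mathsf M\cup\mathsf T$ is nonempty, (N2) now gives $\pi(O)\|\pi^O-\delta_o\|^2\le1$. Also $\pi(O)\tau(\pi^O,c)\le7$, by (7) and (N5). So $O$ contributes at most $8$.

In both cases, $\tau\le19$.

### C.2 Lower bound

Let $D$ have finite worst case $V$, and set $v=VD$ and $c_{ij}=v_{ij}e^{-|r_i-r_j|}$. Then $\tau(\pi,c)\le1$ for every $r\in[0,R]^d$. Write $v_j=\sum_iv_{ij}$ and $c_j=\sum_ic_{ij}$, so that $\sum_jv_j=2V$. By (N3),
$$
\pi_j(1-\pi_j)\le c_j\quad\text{for all }j,\qquad\sum_j\frac{\pi_j(1-\pi_j)}{c_j}\le2.\tag{8}
$$
Let $k_0$ be the largest index with $b_{k_0}\ge1$, or $1$ if there is none. Let $\omega_j=\sum_{i<j}(\rho_i/\rho_j)^\beta$, which increases with $j$. Rewards not specified below are zero.

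**(i) Raising two completions.** For $i<j\le k_0$, take $r_j=R$ and $r_i=R-\beta\log(\rho_i/\rho_j)$. The latter is nonnegative because $b_j\ge1\ge\rho_i$. Then $z_i=z_j\ge1$, so $\pi_j\in[1/3,1/2]$. By (8),
$$
\tfrac29\le v_{ij}(\rho_j/\rho_i)^\beta+v_j/\kappa .
$$
Either $v_j\ge\kappa/9$, or $v_{ij}\ge(\rho_i/\rho_j)^\beta/9$ for every $i<j$. In both cases $v_j\ge\min\{\kappa,\omega_j\}/9$.

**(ii) Raising one completion.** For $j>k_0$, take $r_j=R$. Here $b_j<1$ and $\rho_j\le1/2$, so
$$
\frac{v_j}{\kappa}=c_j\ge\frac{b_j(1-\rho_j)}{(b_j+1-\rho_j)^2}\ge\frac{2b_j}9 .
$$
Summing the bounds from (i) and (ii) gives
$$
\sum_{j\le k_0}\min\{\kappa,\omega_j\}+\kappa\sum_{j>k_0}b_j\le18V.\tag{9}
$$

**(iii) Raising a random set.** For $j>k_0$, put $t_j=\min\{b_j,\lambda\}$. Take $\lambda=1$ if $\sum_{j>k_0}b_j\le\kappa$, and otherwise choose $\lambda$ so that $\sum_jt_j=\kappa$. Independently for each $j>k_0$, set $r_j=R$ with probability $t_j/(\kappa b_j)\le1/\kappa$.

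Conditional on $j$ being selected,
$$
\mathbb E\,c_j\le2v_j/\kappa,\qquad\mathbb E\,Z\le1+b_j+\sum_it_i/\kappa\le3,\qquad\pi_j(1-\pi_j)\ge\frac{b_j}{3Z}.
$$
The last bound uses $Z-b_j\ge1/2$ and $b_j<1$. The function $(Z,c_j)\mapsto1/(Zc_j)$ is jointly convex. Jensen's inequality therefore gives, unconditionally,
$$
\mathbb E\,\frac{\pi_j(1-\pi_j)}{c_j}\ge\frac{t_j}{\kappa b_j}\cdot\frac{b_j}3\cdot\frac{\kappa}{6v_j}=\frac{t_j}{18v_j}.
$$
By (8), $\sum_jt_j/v_j\le36$. By Cauchy–Schwarz, $Q=\sum_j\sqrt{t_j}$ satisfies $Q^2\le72V$.

Let $k=k_0+\#\{j>k_0:b_j>\lambda\}$, so that $Q=(k-k_0)\sqrt\lambda+\sum_{j>k}\sqrt{b_j}$. If $k>k_0$, then $Q\sqrt\lambda\ge\sum_jt_j=\kappa$. In all cases,
$$
\kappa(k-k_0)+\Big(\sum_{j>k}\sqrt{b_j}\Big)^2\le Q^2\le72V.\tag{10}
$$

Finally, let $\ell$ be the largest index at most $k_0$ with $\omega_\ell\le\kappa$. Adding (9) and (10) gives $F(\ell,k)\le90V$. ∎

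## D Proof of Theorem 4

Let $\Delta=\hat\theta-\theta^\star$ and $\theta_t=\theta^\star+t\Delta$. Let $\varphi(t)$ be the DPO loss at $\theta_t$ summed over all $N$ labels, which is the negative log-likelihood. Each pair has at least $nD^\circ_e$ labels, so
$$
\varphi''(t)\ge n\,\Delta^\top\mathcal I_{D^\circ}(\theta_t)\Delta .
$$
The standard integral formula for KL divergence in an exponential family, also used by Han et al., combines with (3) to give
$$
J(\pi_{\theta^\star})-J(\pi_{\hat\theta})=\beta\int_0^1t\,\Delta^\top I(\theta_t)\Delta\,dt\le\frac W{\beta n}\int_0^1t\,\varphi''(t)\,dt=\frac W{\beta n}\big(\varphi'(1)+\varphi(0)-\varphi(1)\big).
$$
Since $\hat\theta$ is a minimizer over a convex set, $\varphi'(1)\le0$. For every realization of the labels, the gap is therefore at most $W\Lambda/(\beta n)$, where $\Lambda$ is the supremum over $\theta\in\mathbb R^p$ of the log-likelihood ratio of $\theta$ against $\theta^\star$.

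Proposition 2.1 of Chardon et al. (2026) states that, in logistic regression with $N\ge p$ independent labels, arbitrary fixed covariates in $\mathbb R^p$ and any true parameter,
$$
\Pr\big(\Lambda>p\log(\mathrm eN/p)+\log(1/\delta)\big)\le\delta .
$$
Applying it with covariates $g_e$ completes the proof. ∎
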